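# Adaptive Direction Estimation in Single-Index Regressions under the Independence Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Yin (2015) give a root-$n$ limit theorem for a single-index estimator based on the Hilbert-Schmidt Independence Criterion (HSIC), assuming that the index is independent of the complementary linear combinations of the $p$ predictors. We study the best possible accuracy under this condition and finite second moments. Up to constants, no estimator can beat the Hellinger modulus of the joint law of the index and the response, evaluated at $p/n$. When the complementary projections have densities of uniformly bounded variation, one tuning-free estimator attains a restricted form of this modulus for every link, up to a factor of order $\log n$ in the sample size. If the joint law also has finite complexity, as every semialgebraic density does, it attains the full modulus up to a factor of order $\log^2 n$. Under the same variation condition and for every link, its error is of order at most $p\log n/n$ for a uniform index, and is zero with high probability if the index has an atom and $n\gg p\log n$. For fixed $p$, with no density condition, a two-step HSIC estimator is asymptotically normal with the smallest covariance available to a regular estimator.

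*Key words and phrases:* Adaptive estimation, Hellinger modulus, Hilbert-Schmidt independence criterion, semiparametric efficiency, single-index models, sufficient dimension reduction.

## 1. Introduction

In a single-index regression, a response $Y$ depends on a $p$-dimensional predictor $X$ through one linear combination $\eta^TX$. Methods of sufficient dimension reduction seek $\eta$ without modeling this dependence, and usually pay for that freedom with a condition on $X$. We consider the independence condition, under which $\eta^TX$ is independent of the linear combinations that are uncorrelated with it.

Sheng and Yin (2013) use this condition with distance covariance, and Zhang and Yin (2015) use it with HSIC. The main result of the latter, their Propositions 1 to 3, is root-$n$ asymptotic normality for fixed $p$, under compact support and further regularity conditions. Chen et al. (2026) treat metric-space responses. They point out that changing the direction also rescales the index, and they assume a spectral condition, fourth moments, and a nonsingular Hessian.

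Without independence, Fukumizu, Bach, and Jordan (2009) obtain consistency, and Ma and Zhu (2013) obtain semiparametric efficiency under smoothness conditions. Xu et al. (2026) study efficiency for normal predictors, smooth links, and independent errors. Rates faster than root-$n$ are known in special models, such as noiseless monotone regression (Lanteri, Maggioni, and Vigogna (2022)) and classification by a half-space under a margin condition (Massart and Nédélec (2006)).

In this article we replace the root-$n$ rate by finite-sample upper and lower bounds that depend on the law at hand and allow $p$ to grow. The lower bound holds even if the link and the component distributions are known. The upper bound uses neither, but needs a bounded-variation condition on the complementary projections. The two agree up to logarithms in the sample size for laws of finite complexity. For fixed $p$ we also find the optimal asymptotic covariance and attain it, assuming only the independence condition and second moments.

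Several ideas are borrowed.

- The Hellinger modulus as a benchmark is classical (Ibragimov and Has'minskii (1981); Donoho and Liu (1991)).
- The closest adaptive result known to us is that of Compton and Valiant (2025), for a univariate center of symmetry. Like them, we compare square roots of counts and use the reverse data-processing inequality of Pensia, Jog, and Loh (2024).
- Minimum distance estimation over a class of sets goes back at least to Yatracos (1985).
- Our efficient step follows kernel and efficient independent component analysis (Bach and Jordan (2002); Chen and Bickel (2006); Starck (2025)), and the regularized moment method of Carrasco and Florens (2000). The efficiency theorems of Chen and Bickel and of Starck assume smooth densities.

Section 2 presents the estimators and the results. Section 3 works out four models, and Section 4 discusses limitations. All proofs are in the Appendix.

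## 2. Methodology

### 2.1. Definitions

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, with $n,p\ge2$, and put $q=p-1$. The following condition is assumed throughout.

**(A)** $X$ has a finite nonsingular covariance matrix $\Sigma$. There are a vector $\eta$ and a $p\times q$ matrix $\alpha$, with $(\eta,\alpha)^T\Sigma(\eta,\alpha)=I$, such that $U=\eta^T(X-EX)$ and $V=\alpha^T(X-EX)$ satisfy
$$(U,Y)\perp\!\!\!\perp V,$$
and $U$ and $Y$ are not independent.

If $\eta$ spans the central subspace and $U\perp\!\!\!\perp V$, then these independence requirements hold. Thus (A) follows from the hypotheses of Zhang and Yin (2015). Write $\mu$ for the law of $(U,Y)$ and $\nu$ for that of $V$. The finite-sample upper bounds also use the following.

**(B)** For every unit vector $e$, $e^TV$ has a density of total variation at most $M$.

Condition (B) does not restrict $U$ or $Y$. It holds with $M=2$ for every log-concave $\nu$, in every dimension. It holds with $M=\sqrt J$ if the Fisher information matrix of $\nu$ is at most $JI$. For fixed $p$, it holds whenever $\nu$ has a density of bounded variation.

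We measure the error of a direction $\beta\ne0$ by
$$\rho(\beta)=\{1-\operatorname{Corr}^2(\beta^TX,\eta^TX)\}^{1/2},$$
the sine of the angle between $\beta$ and $\eta$ on the standardized scale.

Let $\mathcal S_k$ consist of the finite unions of finite intersections of sets $\{g>0\}$ and $\{g\ge0\}$ in the $(u,y)$-plane, where the polynomials $g$ have at most $k$ coefficients in total. Each occurrence of a polynomial of degree $r$ counts as $(r+1)(r+2)/2$ coefficients. For example, quadrants belong to $\mathcal S_6$ and rectangles to $\mathcal S_{12}$. Write $S+x=\{(u+x,y):(u,y)\in S\}$, and let $\mu_x$ be the law of $(U+x,Y)$.

**Definition 1.** For $t\ge0$, put
$$h(t)=\sup_{|x|\le t}\Big\{\int(\sqrt{d\mu_x}-\sqrt{d\mu})^2\Big\}^{1/2},\qquad h_k(t)=\sup_{|x|\le t}\ \sup_{S\in\mathcal S_k}\big|\sqrt{\mu(S+x)}-\sqrt{\mu(S)}\big|.$$
The Hellinger modulus is $\omega(\epsilon)=\sup\{t\in[0,1]:h(t)^2\le\epsilon\}$.

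Both $h$ and $h_k$ are nondecreasing and, by translation invariance, subadditive. Also $h_k\le h$.

**Definition 2.** The law $\mu$ has *finite complexity* if there is a $K$ such that, for all real $x$ and all $z>1$, the set $\{d\mu_x>z\,d\mu\}$ agrees with a member of $\mathcal S_K$ up to a $(\mu+\mu_x)$-null set.

By the Tarski-Seidenberg theorem, this holds if $\mu$ has a semialgebraic density, or a semialgebraic log-density on a semialgebraic support. It also holds if $Y$ takes finitely many values and $U$ has a log-concave density given each, because the likelihood ratios are then monotone in $u$.

### 2.2. Property

The independence in (A) identifies the direction.

**Proposition 1.** *Assume (A). If $\beta\ne0$, $\gamma$ is a $p\times q$ matrix of rank $q$, and $(\beta^TX,Y)\perp\!\!\!\perp\gamma^TX$, then $\beta$ is proportional to $\eta$ and $\operatorname{span}(\gamma)=\operatorname{span}(\alpha)$.*

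This independence can be expressed as an invariance. Let $X^\circ$ be an independent copy of $X$. For vectors with $\beta^T\xi=1$, put
$$X^{\beta,\xi}=X^\circ+\xi\beta^T(X-X^\circ).\tag{2.1}$$
This point keeps the index $\beta^TX$ and takes its remaining coordinates from $X^\circ$. For $(\beta,\xi)=(\eta,\Sigma\eta)$, the pair $(X^{\beta,\xi},Y)$ has the same law as $(X,Y)$. A wrong direction blurs the true index, and so smooths out any edge, jump, or atom of $\mu$.

### 2.3. Estimation

Let $\mathcal A_k$ be the class of sets
$$\{(x,y):(\ell_1^Tx,y)\in S,\ \ell_2^Tx\ge r\},\qquad S\in\mathcal S_k,\quad \ell_1,\ell_2\in\mathbb R^p,\quad r\in\mathbb R.$$
Put $N=\lfloor n/2\rfloor$. Let $P_N$ be the empirical law of $(X_i,Y_i)$, $i\le N$. Let $P_N^{\beta,\xi}$ be that of $(X_i^{\beta,\xi},Y_i)$, $i\le N$, with $X_i^\circ=X_{N+i}$ in (2.1).

**Definition 3.** The *exchange estimator* $\hat\eta$ is the first component of a minimizer, over $\beta^T\xi=1$, of
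$$\Delta_n(\beta,\xi)=\max_{1\le k\le n}\ \sup_{A\in\mathcal A_k}\frac{\big|\sqrt{P_N(A)}-\sqrt{P_N^{\beta,\xi}(A)}\big|}{\sqrt{p+k}}.$$

The criterion is semialgebraic and takes finitely many values, so a measurable minimizer exists. There is no tuning constant. Since $\ell_1$ need not equal $\beta$, the criterion can detect blurring along the true direction even when it is invisible along the candidate.

Our second estimator is intended for fixed $p$. Let $\Phi(u,y)$ and $\Psi(v)$ be the feature maps of the Gaussian kernel $\exp(-\|\cdot\|^2/2)$ on $\mathbb R^2$ and $\mathbb R^q$. Write $E_n$ and $\operatorname{Cov}_n$ for empirical means and covariances.

*Step 1.* Choose $(\tilde\beta,\tilde\gamma)$, subject to $\beta^T\beta=1$ and $\gamma^T\gamma=I_q$, to minimize $\|C_n\|^2$, where
$$C_n=\operatorname{Cov}_n\{\Phi(\beta^TX,Y),\Psi(\gamma^TX)\}.$$
Here $\|C_n\|^2$ is the sample HSIC between $(\beta^TX,Y)$ and $\gamma^TX$, the type of statistic that Zhang and Yin (2015) use for testing.

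*Step 2.* Evaluate all features at $\tilde U=\tilde\beta^TX$ and $\tilde V=\tilde\gamma^TX$. Let $\Gamma_n$ be the tensor product of the empirical covariance operators of $\Phi$ and $\Psi$. For $a,b\in\mathbb R^q$, put
$$D_n(a,b)=E_n\partial_u\Phi\otimes\operatorname{Cov}_n(a^T\tilde V,\Psi)+\operatorname{Cov}_n(\tilde U,\Phi)\otimes E_n(b^T\nabla\Psi).$$
Let $(a^*,b^*)$ be the minimizer of least norm of $\|(\Gamma_n+\lambda_n)^{-1/2}\{C_n+D_n(a,b)\}\|$. The estimator is $\eta_n=\tilde\beta+\tilde\gamma a^*$.

### 2.4. Rates of convergence

Our main result is the following pair of bounds.

**Proposition 2.** *Assume (A) and (B). There is a constant $C$, depending only on $\mu$ and $M$, such that for all $n,p\ge2$, with probability at least $1-n^{-p}$,*
$$\rho(\hat\eta)^2\le C\,\frac{p\log n}{n}\qquad\text{and}\qquad h_k\{\rho(\hat\eta)\}^2\le C\,\frac{(p+k)\log n}{n}\quad\text{for every }k\ge1.$$

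Let $\mathcal P(\mu,\nu)$ be the set of laws that satisfy (A) with given $\mu$ and $\nu$.

**Proposition 3.** *There is a universal $c>0$ with the following property. For all $\mu$ and $\nu$ as in (A), all $n,p\ge2$, and every estimator $\check\eta$, which may depend on $\mu$ and $\nu$,*
$$\sup_{P\in\mathcal P(\mu,\nu)}P\big\{\rho(\check\eta)\ge c\,\omega(cp/n)\big\}\ge\frac34.$$

**Corollary 1.** *Assume (A) and (B), and let $\mu$ have finite complexity. There is a constant $C$, depending only on $\mu$ and $M$, such that with probability at least $1-n^{-p}$,*
$$\rho(\hat\eta)\le\omega\Big(\frac{Cp\log^2n}{n}\Big).$$

Thus $\omega(p/n)$ is the optimal rate for each such pair $(\mu,\nu)$ separately, up to constants and a factor $\log^2n$ in the sample size. The same estimator serves for all of them.

### 2.5. Asymptotic properties

Call $s\in L^2(\mu)$ a *score* of $\mu$ if $E\,\partial_uf(U,Y)=E(sf)$ for all $f\in C_c^\infty(\mathbb R^2)$. Put $J_1=Es^2$ if a score exists, and $J_1=\infty$ otherwise.

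Likewise, call $s_b\in L^2(\nu)$ a score of $\nu$ along $b$ if $E\,b^T\nabla g(V)=E(s_bg)$ for all $g\in C_c^\infty(\mathbb R^q)$. Put $J_2(b)=Es_b^2$ if it exists, and $J_2(b)=\infty$ otherwise. Then $J_2$ is a quadratic form on the subspace $\mathcal D$ where it is finite. Define the symmetric matrix $J_2^-$ by
$$a^TJ_2^-a=\sup_b\{2a^Tb-J_2(b)\}.$$
This is the inverse of the Fisher information matrix of $V$ when that matrix is finite. We show in the Appendix that $J_1>1$ and $0\le J_2^-\le I$. Put
$$\Omega_1=(J_1I-J_2^-)^{-1},\qquad\text{with }\Omega_1=0\text{ if }J_1=\infty.$$

**Proposition 4.** *Assume only (A), with $p$ fixed. Let $\lambda_n\to0$ and $n\lambda_n^5\to\infty$.*

*(i) With probability tending to one, $\eta_n$ is proportional to $\eta+\alpha a_n$ for a vector $a_n$, and $\sqrt n\,a_n\to N(0,\Omega_1)$ in distribution.*

*(ii) If $J_1<\infty$, there is a parametric submodel through the true law, satisfying (A) and differentiable in quadratic mean, along which $a_n$ is regular. The limit law of any estimator regular along this submodel is a convolution of $N(0,\Omega_1)$ with another law. This applies to every estimator that is equivariant under nonsingular linear maps of $X$ and has a root-$n$ limit law.*

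The estimator of Zhang and Yin (2015) is equivariant. Hence, whenever the conclusion of their Proposition 3 holds, its covariance satisfies $\alpha^T\Sigma V_{11}\Sigma\alpha\ge\Omega_1$.

For a smooth law with $J_1<\infty$, the efficient score of Ma and Zhu (2013) is $V\,\partial_u\log p(Y|U)$. It gives the covariance $(J_1-J_U)^{-1}I$, where $J_U$ is the Fisher information of $U$. Since $J_U>1$ unless $U$ is normal, $\Omega_1$ is strictly smaller in every direction for every non-normal index. The gain comes from the independence condition, which their model does not impose.

## 3. Examples

Condition (A) is assumed in all four models, and (B) in the first three. The upper bounds hold with probability at least $1-n^{-p}$.

**Model 1: Index with an endpoint.** Suppose $U\ge u_0$ and $P(U\le u_0+t)\ge c_1t^\kappa$ for $0<t\le1$, where $c_1>0$ and $0<\kappa<2$. Taking $S=\{u<u_0\}$ gives $h_3(t)^2\ge c_1(t/2)^\kappa$. For every link, therefore,
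$$\rho(\hat\eta)\le C(p\log n/n)^{1/\kappa}.$$
In the compactly supported setting of Zhang and Yin (2015), an index density bounded away from zero near one endpoint already gives the rate $p\log n/n$. If $U$ is uniform and $Y=g(U)+\epsilon$, with $g$ Lipschitz and $\epsilon$ an independent normal error, then $h(t)^2\le Ct$. Proposition 3 then gives a lower bound of order $p/n$ for $p\le n$.

**Model 2: Index with an atom.** Suppose $P(U=u_0)>0$, and take $S=\{u=u_0\}$. Since $\mu(S+x)=0$ for all but countably many $x$, we have $h_6(t)^2\ge P(U=u_0)$ for every $t>0$. Thus $\hat\eta$ is exactly proportional to $\eta$ once $n\ge Cp\log n$, for every link.

**Model 3: Link with a jump.** Let $X$ be normal and $Y$ binary, and let $P(Y=1|U=u)$ have unequal one-sided limits at $u_0$. The set $(u_0-t,u_0)\times\{1\}$ gives $h_{12}(t)^2\ge c_1t$ for small $t$. So $\rho(\hat\eta)\le Cp\log n/n$, with no monotonicity or margin condition.

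**Model 4: Linear model.** Let $X$ have independent standardized Laplace coordinates, let $U$ be the first of them, and let $Y=U+\sigma\epsilon$ with an independent standard normal $\epsilon$. Then $J_1=2+\sigma^{-2}$ and $J_2^-=I/2$, so $\Omega_1=(3/2+\sigma^{-2})^{-1}I$. Least squares and the Ma-Zhu bound both give $\sigma^2I$, which is larger by the factor $1+3\sigma^2/2$.

## 4. Discussion

The independence condition carries information about the direction, beyond justifying a criterion. It can improve the rate as well as the asymptotic covariance.

The finite-sample theory has limits. A logarithmic gap remains between the bounds. The constant in Proposition 2 comes from a compactness argument and is not explicit. Without finite complexity, the upper bound involves $h_k$ rather than $h$. Condition (B) excludes a discrete $V$, although Proposition 4 allows one. Both estimators require global minimization, and we make no claim about computing time.

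## Appendix

We take $EX=0$, which loses nothing since both estimators are translation invariant. Put $\varphi(x,z)=Ee^{ixU+izY}$.

**Proof of Proposition 1.** Independence gives $\beta^T\Sigma\gamma=0$, so $\gamma$ spans the $\Sigma$-orthogonal complement of $\beta$. After scaling, write $U'=\beta^TX=c_1U+c_2W$, where $W=e^TV$, $\|e\|=1$, and $c_1^2+c_2^2=1$. Then $W'=c_1W-c_2U$ is independent of $(U',Y)$, and $U=c_1U'-c_2W'$. Hence
$$\varphi(x,z)=\varphi(c_1^2x,z)\,Ee^{ic_1c_2xW}\,Ee^{-ic_2xW'}.$$
The last two factors do not involve $z$. Iterating gives
$$\varphi(x,z)\,\varphi(c_1^{2j}x,0)=\varphi(c_1^{2j}x,z)\,\varphi(x,0),\qquad j\ge1.$$
If $c_2\ne0$, letting $j\to\infty$ shows that $U\perp\!\!\!\perp Y$, contrary to (A). So $c_2=0$. ∎

**Lemma 1.** *Under (A), no multiple $\kappa U$ is a score of $\mu$.*

*Proof.* By smooth cutoff, the score identity would extend to $e^{ixu+izy}$, giving $\kappa\,\partial_x\varphi=-x\varphi$. This is impossible for $\kappa=0$. Otherwise $\varphi(x,z)=\varphi(0,z)e^{-x^2/(2\kappa)}$, so $U\perp\!\!\!\perp Y$. ∎

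**Lemma 2.** *Let $\mu$ be as in (A). Let $W$ be independent of $(U,Y)$, with mean zero, variance one, and a density bounded by $M$. For unit vectors $\beta,\gamma\in\mathbb R^2$, put $U'=\beta_1U+\beta_2W$, $W'=\gamma_1U+\gamma_2W$, and*
$$\Delta=\sup_{r_1,r_2,r_3}\big|\operatorname{Cov}(1\{U'\ge r_1,Y\ge r_2\},1\{W'\ge r_3\})\big|.$$
*Then $|\beta_2|+|\gamma_1|\le C\Delta$, where $C$ depends only on $\mu$ and $M$.*

*Proof.* Otherwise there is a sequence of such configurations, indexed by $j$, along which $\Delta_j/(|\beta_{j2}|+|\gamma_{j1}|)\to0$. Pass to a subsequence on which the two vectors converge and $W_j$ converges in law to some $W$. The limit has mean zero, variance in $(0,1]$, and a density bounded by $M$.

Since $\Delta_j\to0$, the limits satisfy $(U',Y)\perp\!\!\!\perp W'$. Proposition 1, applied to the predictor $(U,W)$, shows that $\beta_{j2}\to0$ and $\gamma_{j1}\to0$. Up to nonzero scalar factors, the two forms are therefore $U+t_jW_j$ and $W_j+b_jU$, where $d_j=|t_j|+|b_j|\to0$ and $\Delta_j/d_j\to0$. We may assume that $(t_j,b_j)/d_j\to(t,b)\ne0$.

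Take $f\in C_c^\infty(\mathbb R^2)$ and $g\in C_c^\infty(\mathbb R)$. Writing them as integrals of indicators gives
$$|\operatorname{Cov}\{f(U+t_jW_j,Y),g(W_j+b_jU)\}|\le\|\partial_u\partial_yf\|_1\|g'\|_1\Delta_j.$$
The scalar factors do not affect these norms. By Taylor's formula and the second moment bounds, this covariance equals
$$t_j\,E\partial_uf\ E\{W_jg(W_j)\}+b_j\,E(Uf)\,Eg'(W_j)+O(d_j^2).$$
Divide by $d_j$ and take limits:
$$t\,E\partial_uf\ E\{Wg(W)\}+b\,E(Uf)\,Eg'(W)=0.$$
If $t=0$, this fails for any $f$ and $g$ with $E(Uf)\ne0$ and $Eg'(W)\ne0$. If $t\ne0$, choose $g$ with $E\{Wg(W)\}\ne0$. Then a multiple of $U$ is a score of $\mu$, contrary to Lemma 1. ∎

**Proof of Proposition 2.** Put $\epsilon_k=\{C_0(p+k)\log n/n\}^{1/2}$, with $C_0$ a large universal constant. Other constants depend only on $\mu$ and $M$. Since $\rho\le1$ and $h_k\le1$, we may assume that $\epsilon_6$ is as small as needed, that $n\ge6$, and that $k\le n$.

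*Step 1: Uniform deviations.* We use two published bounds.

- If a class of sets picks out at most $G$ subsets from any $2N$ points, then the probability that $\sup_A|\sqrt{P_N(A)}-\sqrt{P(A)}|>\epsilon$ is at most $8Ge^{-N\epsilon^2/4}$. This follows from the two relative Vapnik-Chervonenkis inequalities (Boucheron, Bousquet, and Lugosi (2005, Theorem 5.1)).
- Any $m\ge d$ real polynomials of degree at most $r$ in $d$ variables realize at most $(8erm/d)^d$ sign vectors in $\{-,0,+\}^m$ (Warren (1968); Goldberg and Jerrum (1995)).

Every event counted by $P_N$ or $P_N^{\beta,\xi}$ on $\mathcal A_k$ has the form $\{(\ell_1^TZ,Y)\in S,\ \ell_2^TZ\ge r\}$, where $Z=(X,X^\circ)\in\mathbb R^{2p}$. There are at most $8^k$ choices of degrees, inequality signs, and connectives in the description of $S$. For each choice, membership of $2N$ points is determined by the signs of at most $n(k+1)$ polynomials of degree at most $k+1$ in $d=4p+k+1$ parameters. Hence
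$$G\le8^k\{8e(k+1)n\}^d\le n^{C_1(p+k)}$$
for a universal $C_1$.

Let $P^{\beta,\xi}$ be the law of $(X^{\beta,\xi},Y)$. By a union bound over $k$, with probability at least $1-n^{-p}$, both $\sqrt{P_N(A)}$ and $\sqrt{P_N^{\beta,\xi}(A)}$ are within $\epsilon_k$ of their population values, for all $k\le n$, $A\in\mathcal A_k$, and $(\beta,\xi)$. We work on this event.

Since $P^{\eta,\Sigma\eta}=P$, we have $\Delta_n(\eta,\Sigma\eta)\le2(C_0\log n/n)^{1/2}$. The minimizer $(\beta,\xi)$ therefore satisfies
$$\big|\sqrt{P(A)}-\sqrt{P^{\beta,\xi}(A)}\big|\le4\epsilon_k,\qquad A\in\mathcal A_k.\tag{A.1}$$
From now on $(\beta,\xi)$ is fixed, and expectations refer to new observations.

*Step 2: Reduction to a plane.* There is nothing to prove if $\rho(\beta)=0$. Otherwise $\beta^TX$ is a combination of $U$ and $W=e^TV$ for some unit vector $e$. Choose $\gamma\ne0$ in the span of $\eta$ and $\alpha e$ with $\gamma^T\xi=0$. By (2.1),
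$$\beta^TX^{\beta,\xi}=\beta^TX,\qquad\gamma^TX^{\beta,\xi}=\gamma^TX^\circ.$$
Applying (A.1) to quadrants shows that the quantity $\Delta$ of Lemma 2 for these two forms is at most $8\epsilon_6$. By that lemma, after rescaling the forms and possibly changing the sign of $e$, we can write
$$U'=\beta^TX=U+tW,\qquad W'=\gamma^TX=W+bU,\qquad t>0,\quad t+|b|\le C\epsilon_6\le\tfrac12.\tag{A.2}$$
Since $\rho(\beta)\le t$, this proves the first assertion.

*Step 3: Weights that make $W'$ uniform.* By (B), $W'$ has a right-continuous density $f$ of total variation at most $M$, so $f\le M$. Chebyshev's inequality gives $P(|W'|\le2)\ge1/2$. Hence $\{f>1/16\}$ has probability at least $1/4$, and Lebesgue measure at least $1/(4M)$.

Partition the line into intervals of length $2\delta$, where $\delta=1/(512M^2)$. At least $64M$ of them meet $\{f>1/16\}$, and $f$ oscillates by more than $1/32$ on at most $32M$ of them. So $f\ge1/32$ on some interval $[w_0,w_0+2\delta)$. For $0\le x\le\delta$, put
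$$g_x(w)=\frac{1\{w_0+x\le w<w_0+x+\delta\}}{\delta f(w)}.$$
These functions are bounded by $C$, have total variation at most $C$, and satisfy $Eg_x(W')=1$.

*Step 4: A translation identity.* Let $W^\circ=\gamma^TX^\circ$, a copy of $W'$ independent of $(U',Y)$. By (A.2),
$$\eta^TX^{\beta,\xi}=\frac{U'-tW^\circ}{1-tb}.$$
Fix $S\in\mathcal S_k$, and let $A_r\in\mathcal A_k$ be the set with $\ell_1=\eta$, $\ell_2=\gamma$, and threshold $r$. Since $P(A_r)\le\mu(S)$, (A.1) gives
$$|P^{\beta,\xi}(A_r)-P(A_r)|\le8\epsilon_k\sqrt{\mu(S)}+16\epsilon_k^2.$$
Integrate over $r$ against the signed measure $dg_x$. This yields
$$\big|R(S,x)-E\{1_S(U,Y)g_x(W+bU)\}\big|\le C\{\epsilon_k\sqrt{\mu(S)}+\epsilon_k^2\},$$
where
$$R(S,x)=\frac1\delta\int_{w_0+x}^{w_0+x+\delta}P\Big\{\Big(\frac{U'-tw}{1-tb},Y\Big)\in S\Big\}\,dw.$$

The function $G(z)=Eg_x(W+z)$ is Lipschitz with constant $M\|g_x\|_\infty$, and $EG(bU)=1$. By the independence of $W$ and $(U,Y)$, and the Cauchy-Schwarz inequality,
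$$\big|E\{1_S(U,Y)g_x(W+bU)\}-\mu(S)\big|\le\sqrt{\mu(S)\operatorname{Var}G(bU)}\le C|b|\sqrt{\mu(S)}.$$
Since $|b|\le C\epsilon_k$, we conclude that
$$|R(S,x)-\mu(S)|\le C\{\epsilon_k\sqrt{\mu(S)}+\epsilon_k^2\},\qquad S\in\mathcal S_k,\quad0\le x\le\delta.\tag{A.3}$$

A change of variable shows that $R(S,x)=R(S',0)$, where $S'=S+tx/(1-tb)\in\mathcal S_k$. Applying (A.3) to both sides gives
$$|\mu(S)-\mu(S')|\le C\epsilon_k\{\sqrt{\mu(S)}+\sqrt{\mu(S')}\}+C\epsilon_k^2.$$
It follows that $|\sqrt{\mu(S)}-\sqrt{\mu(S')}|\le C\epsilon_k$. Indeed, this is immediate if the sum of the square roots is at most $\epsilon_k$, and follows by division otherwise.

As $x$ varies, the translations cover $[0,t\delta/2]$, and negative translations follow by symmetry. Thus $h_k(t\delta/2)\le C\epsilon_k$. Monotonicity and subadditivity give $h_k\{\rho(\beta)\}\le h_k(t)\le C\epsilon_k$. ∎

**Proof of Proposition 3.** Translates of $\mu$ may have infinite Kullback-Leibler divergence. We therefore set aside the observations with large likelihood ratios, and use the fact that each reveals at most one linear function of the direction.

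All constants in this proof are universal. Let $c_0$ be small and put $t=\omega(c_0p/n)/2$. We may assume $t>0$. Then $\pi_0=h(t)^2$ is positive and $n\pi_0\le2c_0q$.

For $a\in\mathbb R^q$, let $X=(U-a^TV,V^T)^T$. The resulting law belongs to $\mathcal P(\mu,\nu)$ and has direction $(1,a^T)^T$. Draw $a$ from $N(0,t^2I/q)$. Given $a$ and $V_i$, the remaining observation $O_i=(U_i-a^TV_i,Y_i)$ has law $\mu_{x_i}$, where $x_i=-a^TV_i$.

Let $L_x=d\mu_x/d\mu$, set to infinity on the singular part. Put $O_i'=O_i$ if $L_{x_i}(O_i)\le4$, and $O_i'=\star$ otherwise. Since $(1-L^{-1/2})^2\ge1/4$ for $L>4$,
$$\pi(x):=\mu_x(L_x>4)\le4h(|x|)^2\le4(1+|x|/t)^2\pi_0.\tag{A.4}$$

Let $\mathbb P$ be the joint law of $a$ and all the $(V_i,O_i')$. Define $\mathbb Q$ by keeping the laws of $a$ and the $V_i$, and drawing each $O_i'$, given $V_i=v$ and independently of $a$, from
$$(1-\pi_v)\mu+\pi_v\delta_\star,\qquad\pi_v=\min\{1/2,\ \pi_0(1+\|v\|^2/q)\}.$$
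The conditional divergence for one observation is
$$\int_{L_x\le4}L_x\log L_x\,d\mu-\{1-\pi(x)\}\log(1-\pi_v)+\pi(x)\log\frac{\pi(x)}{\pi_v}.$$
On $[0,4]$ we have $L\log L-L+1\le9(\sqrt L-1)^2$. Also $\int_{L_x\le4}(L_x-1)\,d\mu\le0$. The divergence is therefore at most
$$9h(|x|)^2+2\pi_v+\pi(x)^2/\pi_v.$$

Given $v$, the variable $x/t$ is $N(0,\|v\|^2/q)$. By (A.4), the conditional mean of the last display is at most $C\pi_0(1+\|v\|^2/q)$. When $\pi_v=1/2$, we use $\pi(x)^2\le\pi(x)$ for this bound. Since $E\|V\|^2=q$,
$$KL(\mathbb P\|\mathbb Q)\le Cn\pi_0\le2Cc_0q.\tag{A.5}$$

Extend both laws by the same Markov kernel. It replaces each star by a draw from $\mu_{x_i}(\cdot\,|L_{x_i}>4)$, or by a fixed point if $\pi(x_i)=0$. This leaves the divergence unchanged, and under $\mathbb P$ it restores the original experiment. Apply the estimator to the resulting data and write $\check\eta\propto(1,\check a^T)^T$, taking $\check a=0$ if the first coordinate vanishes. Let $\mathcal E=\{\|\check a-a\|\le\delta t\}$ for a small $\delta$.

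Under $\mathbb Q$, the number of stars is binomial with mean at most $4c_0q$. It exceeds $q/2$ with probability at most $(8ec_0)^{q/2}$.

Condition on all the $(V_i,O_i')$, with at most $q/2$ stars. The component of $a$ orthogonal to the starred $V_i$ is $N(0,t^2I_r/q)$ for some $r\ge q/2$, and it is independent of $\check a$. A centered ball has the largest Gaussian measure among balls of its radius. So the conditional probability of $\mathcal E$ is at most
$$P(\chi_r^2\le2\delta^2r)\le(2e\delta^2)^{q/4}.$$
For small $c_0$ and $\delta$, it follows that $\mathbb Q(\mathcal E)\le e^{-4q}$. Data processing and (A.5) then give
$$\mathbb P(\mathcal E)\le\frac{KL(\mathbb P\|\mathbb Q)+\log2}{4q}\le\frac14.$$

Either $\rho(\check\eta)=1$ or $\rho(\check\eta)=\|\check a-a\|/(1+\|\check a-a\|^2)^{1/2}$. Off $\mathcal E$, both exceed $\delta t/2$. A supremum is at least a prior average, so the result holds with $c=\min(c_0,\delta/4)$. ∎

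**Proof of Corollary 1.** We include the short reverse data-processing argument. Let $K$ be as in Definition 2, and fix $|x|\le\rho(\hat\eta)$. Let $m^2=C(p+K)\log n/n$ be the bound in Proposition 2. We may assume $1/n\le m^2\le1$.

Put $r=(1-L_x^{-1/2})_+$. For $0<z<1$, the set $S_z=\{r>z\}$ belongs to $\mathcal S_K$ up to a null set, and $\sqrt{\mu(S_z)}\le(1-z)\sqrt{\mu_x(S_z)}$. Hence $z^2\mu_x(S_z)\le m^2$, and
$$\int(\sqrt{d\mu_x}-\sqrt{d\mu})_+^2=\int_0^12z\,\mu_x(S_z)\,dz\le\int_0^12z\min(1,m^2/z^2)\,dz=m^2\log(e/m^2).$$
The negative part equals the positive part for $-x$. Thus $h\{\rho(\hat\eta)\}^2\le2m^2\log(en)$, which proves the claim. ∎

**Proof of Proposition 4.** We use local coordinates $\theta=(a,b)$ for the spans of $\beta$ and $\gamma$. Near the truth, normalized bases can be chosen so that
$$\beta^TX=M_1(\theta)(U+a^TV),\qquad\gamma^TX=M_2(\theta)(V+bU),$$
with $M_1$ and $M_2$ smooth and invertible. Rotating a basis changes neither the criterion nor the final direction. We absorb $M_1(0)$ and $M_2(0)$ into the feature maps, which remain those of nondegenerate Gaussian kernels. This only reparametrizes Step 2 linearly, so we may take $M_1(0)=1$ and $M_2(0)=I$.

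Evaluate features at $(U,Y)$ and $V$. Put $\Xi=(\Phi-E\Phi)\otimes(\Psi-E\Psi)$, and let $\Gamma$ be its covariance operator. Then $E\Xi=0$, $\|\Gamma\|\le1$, and $\Gamma$ is the population version of $\Gamma_n$. Let $D$ be the population version of $D_n$. For $0<\lambda\le1$, put
$$R=(\Gamma+\lambda)^{-1},\qquad\mathcal I_\lambda=D^*RD,\qquad\Pi=\mathcal I_\lambda^{-1}D^*R.$$
The invertibility of $\mathcal I_\lambda$ is shown next.

*The information.* We have
$$\theta^T\mathcal I_\lambda\theta=\sup_F\{2\langle F,D\theta\rangle-E\langle F,\Xi\rangle^2-\lambda\|F\|^2\}.$$
As $\lambda\downarrow0$, this increases to the same supremum with $\lambda=0$, which we call $\mathcal I(\theta)$. We claim that, with $\infty\cdot0=0$,
$$\mathcal I(\theta)=J_1\|a\|^2+2a^Tb+J_2(b).\tag{A.6}$$

A tempered distribution whose convolution with a Gaussian vanishes is zero, by Fourier transformation. Hence the two kernel spaces are dense in $L^2(\mu)$ and $L^2(\nu)$, and a score identity valid on a kernel space is valid on $C_c^\infty$. Conversely, smooth cutoff extends a score identity to the kernel space, to constants, and to linear functions. Scores thus have mean zero, $E(sU)=1$, and $E(s_bV)=b$. By the Cauchy-Schwarz inequality and Lemma 1, $J_2(b)\ge\|b\|^2$ and $J_1>1$. In particular, $0\le J_2^-\le I$.

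Suppose the right side of (A.6) is finite. Put $s_\theta=s\,a^TV+Us_b$, omitting the first term if $a=0$. The identity
$$\langle F,D\theta\rangle=E\{s_\theta\langle F,\Xi\rangle\}\tag{A.7}$$
holds for $F=f\otimes g$, and hence for all $F$. The functions $\langle F,\Xi\rangle$ are dense in the tensor product of the two mean-zero $L^2$ spaces, which contains $s_\theta$. So $\mathcal I(\theta)=Es_\theta^2$, which is (A.6).

Suppose instead that $\mathcal I(\theta)<\infty$. For $f$ and $g$ in the kernel spaces,
$$|E\partial_uf\operatorname{Cov}(a^TV,g)+\operatorname{Cov}(U,f)\,Eb^T\nabla g|^2\le\mathcal I(\theta)\operatorname{Var}f\operatorname{Var}g.$$
If $a\ne0$, fix $g$ with $\operatorname{Cov}(a^TV,g)\ne0$. Then $|E\partial_uf|^2\le C\operatorname{Var}f$, and the Riesz theorem gives $J_1<\infty$. Fixing $f$ with $\operatorname{Cov}(U,f)\ne0$ gives $J_2(b)<\infty$ in the same way. This proves (A.6).

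Now $\mathcal I(\theta)\ge(J_1-1)\|a\|^2+\|a+b\|^2>0$ for $\theta\ne0$. Hence $D$ is injective, and $\mathcal I_\lambda\ge D^*D/2>0$.

Define the symmetric matrix $\Omega$ by $z^T\Omega z=\sup_\theta\{2z^T\theta-\mathcal I(\theta)\}$. The supremum is attained at $\theta=\Omega z$, and $\mathcal I(\Omega z)=z^T\Omega z$. Maximizing first over $b$ shows that the upper left block of $\Omega$ is $\Omega_1$.

We have $\mathcal I_\lambda^{-1}\downarrow\Omega$. Indeed, $\mathcal I_\lambda^{-1}\ge\Omega$. If $\theta_*$ is a limit point of the bounded family $\mathcal I_\lambda^{-1}z$ as $\lambda\downarrow0$, then
$$\lim_{\lambda\downarrow0}z^T\mathcal I_\lambda^{-1}z\le2z^T\theta_*-\theta_*^T\mathcal I_{\lambda_0}\theta_*$$
for every $\lambda_0$. Letting $\lambda_0\downarrow0$ gives the reverse inequality.

Since $\Pi D=I$, (A.7) gives $E(z^T\Pi\Xi\ s_{\Omega z})=z^T\Omega z$. Also $\Pi\Gamma\Pi^*\le\mathcal I_\lambda^{-1}$. Therefore
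$$E(z^T\Pi\Xi-s_{\Omega z})^2\le z^T(\mathcal I_\lambda^{-1}-\Omega)z\to0.\tag{A.8}$$

*Proof of (i).* The parameter set in Step 1 is compact. The features are bounded, and are Lipschitz in the parameters with an integrable constant. So $C_n$ converges uniformly to its population version. With Gaussian kernels, that version vanishes exactly under independence. By Proposition 1, the coordinates $\tilde\theta$ of $(\tilde\beta,\tilde\gamma)$ tend to zero in probability.

The first $\theta$-derivatives of the integrands in $C_n$ are bounded by $C(1+\|X\|)$, and the second by $C(1+\|X\|^2)$. The population derivative at zero is $D$, because the terms arising from $M_1$ and $M_2$ vanish by independence. Square-integrable Hilbert-valued means have error $O_p(n^{-1/2})$. So, uniformly near zero,
$$C_n(\theta)=E_n\Xi+D\theta+O_p(1)(\|\theta\|^2+n^{-1}).\tag{A.9}$$
Since $\|C_n(\tilde\theta)\|\le\|C_n(0)\|=O_p(n^{-1/2})$ and $D$ is injective, $\tilde\theta=O_p(n^{-1/2})$.

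The integrands in $D_n$ and $\Gamma_n$ are square-integrable at $\theta=0$, and are Lipschitz in $\theta$ with constant $C(1+\|X\|^2)$. Hence $D_n-D$ and $\Gamma_n-\Gamma$ are $O_p(n^{-1/2})$.

Let $R_n$, $\mathcal I_n$, and $\Pi_n$ be the sample versions of $R$, $\mathcal I_\lambda$, and $\Pi$ at $\lambda=\lambda_n$. By the resolvent identity, $R_n-R$ and $\mathcal I_n-\mathcal I_\lambda$ are $O_p(n^{-1/2}\lambda^{-2})$. Moreover, $\mathcal I_n\ge D_n^*D_n/2$ and $\Pi_n\Pi_n^*\le\lambda^{-1}\mathcal I_n^{-1}$, so $\Pi_n=O_p(\lambda^{-1/2})$. Thus
$$\Pi_n-\Pi=\mathcal I_\lambda^{-1}\{D_n^*R_n-D^*R-(\mathcal I_n-\mathcal I_\lambda)\Pi_n\}=O_p(n^{-1/2}\lambda^{-5/2}).$$

The step is $\theta^*=(a^*,b^*)=-\Pi_nC_n(\tilde\theta)$, and $\Pi_nD_n=I$. By (A.9) and $n\lambda^5\to\infty$,
$$\tilde\theta+\theta^*=-E_n\Pi\Xi+O_p(n^{-1}\lambda^{-5/2})=-E_n\Pi\Xi+o_p(n^{-1/2}).$$
By (A.8), for every $z$,
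$$\sqrt n\,z^T(\tilde\theta+\theta^*)=-\sqrt n\,E_ns_{\Omega z}+o_p(1).\tag{A.10}$$
Expanding $\eta_n^TX=\tilde U+a^{*T}\tilde V$ gives $a_n=\tilde a+a^*+O_p(n^{-1})$, where $\tilde a$ is the first block of $\tilde\theta$. The central limit theorem proves (i).

*Proof of (ii).* For $\theta\in\mathbb R^q\times\mathcal D$, put
$$\tau_\theta(u,v)=\big(u+a^Tv,\ v+b(u+a^Tv)\big).$$
Let $P_\theta$ be the law of $(\tau_\theta^{-1}(U,V),Y)$. It satisfies (A), with index $u+a^Tv$.

Condition $U$ on $Y$, and condition the $\mathcal D$-component of $V$ on its $\mathcal D^\perp$-component. Apply the score identities to product test functions, with the first factor in a countable dense family. This shows that almost every conditional law has distributional gradient equal to minus the score times that law. A finite measure whose gradient is a finite measure has a density $f$, and here $f\in W^{1,1}$. The chain rule for $\sqrt{f+\epsilon}$, with $\epsilon\downarrow0$, shows that $\sqrt f\in W^{1,2}$, with gradient equal to minus half the score times $\sqrt f$.

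Let $\Lambda$ be the product of Lebesgue measure on $\mathbb R\times\mathcal D$ and the laws of the two conditioning variables. Let $r$ be the square root of the density of $P_0$ with respect to $\Lambda$. The shears $u\mapsto u+a^Tv$ and $v\mapsto v+bu$ preserve $\Lambda$. They induce strongly continuous unitary operators $T_a$ and $T_b'$ on $L^2(\Lambda)$, and $P_\theta$ has root density $T_aT_b'r$.

By the preceding paragraph and dominated convergence, using $E\|X\|^2<\infty$,
$$T_ar-r=-\tfrac12s\,(a^Tv)\,r+o(\|a\|),\qquad T_b'r-r=-\tfrac12u\,s_b\,r+o(\|b\|).$$
Since $T_aT_b'r-r=T_a(T_b'r-r)+(T_ar-r)$, the submodel is differentiable in quadratic mean. Its score is $-s_\theta$, and its information is the positive definite form $\mathcal I$ on $\mathbb R^q\times\mathcal D$.

Equation (A.10) and Le Cam's third lemma show that $a_n$ is regular. The convolution theorem (van der Vaart (1998, Theorem 8.8)) states that, in such a model, the limit law of a regular estimator of $a$ has a centered normal factor whose covariance is the corresponding block of the inverse information. That block is $\Omega_1$.

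Finally, suppose an equivariant estimator has coordinate $\check a=O_p(n^{-1/2})$ under $P_0$. Under $P_\theta$, its coordinate is distributed as $a+\check a/(1+b^T\check a)$. It is therefore regular whenever $\sqrt n\,\check a$ has a limit law. ∎
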